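# Exact error rates for the unilateral control of two payoff relations in exogenous stochastic environments

Claude

*Autonomous unpublished manuscript*

## Abstract

An autocratic strategy keeps the expected running total of a payoff relation bounded, whatever the other players do. We study finite stochastic games whose transitions do not depend on actions, a class that contains repeated and periodic games. For one relation, the least error that a player can guarantee over $T$ rounds is bounded or linear in $T$. We determine all possibilities for two relations. Up to constant factors depending on the game, the least error is bounded or has one of the following orders: a level $\log^*T,\log^{**}T,\dots$ of the inverse Ackermann hierarchy; $\log\log T$; $\log T$; $T^\alpha$ with rational $0<\alpha\le 1/2$; $T^\alpha(\log T)^{1-\alpha}$ with $\alpha\in\{1/4,1/8,1/16,\dots\}$; or $T$. Each order occurs, and the optimal order is attained without knowing the horizon. We also prove that the order is unchanged when the environment is replaced by its associated multichannel games. For two-player games in this class, the classification covers every system of linear payoff relations.

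## 1. Introduction

A controller is judged by how large it allows the error to become. In repeated games, one player can act as a controller of payoffs: zero-determinant strategies enforce a linear payoff relation against all opponents [1]. The expected running total of the relation then remains bounded [2]. The single relations that can be enforced in discounted repeated games have been characterized [3], and payoff control has also been studied in stochastic games [4,5].

Ueda [6] adopted bounded total error as the definition of an autocratic strategy in a stochastic game. He analyzed feedback strategies which, like cumulative reciprocity [7], switch between two modes according to the sign of the running total. For one relation and deterministic transitions, he obtained a criterion in terms of cycles. For periodic games this criterion agrees with the one for multichannel games [8], as conjectured in [5].

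A player may also want several relations to hold together [9]. Fixing both payoffs of a two-player game takes two relations, and so does equalizing the payoffs of three players. In repeated games, Blackwell's theorem [10] shows that the error is then linear or $O(\sqrt T)$. Perchet and Mannor [11] studied when the expected distance of the average payoff from a target decreases like $1/T$ rather than $1/\sqrt T$. Cumulative vector payoffs have also been studied in continuous time [12], and their boundedness in deterministic turn-based games [13]. These works do not determine which orders of growth the optimal error can have.

In this paper we determine these orders for two relations and action-independent transitions, which may be random. The list is exact in both directions. For instance, $\log^*T$, $\log\log T$ and $T^{1/4}(\log T)^{3/4}$ occur, whereas $\log\log\log T$, $\sqrt{\log T}$ and $T^{1/3}(\log T)^{2/3}$ do not. We also extend the correspondence between periodic and multichannel games to every Markov environment, two relations and every order of growth.

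Several tools come from other fields. Invariant sets are standard in control theory [14], and the link between balancing games and curvature appears in [15,16]. The recursion behind our slowest orders resembles the one for interval chains [17]. Expansions in powers and logarithms are typical of semialgebraic integrals [18], and the exponents $2^{-k}$ are familiar from error bounds for convex quadratic inequalities [19].

## 2. Preliminaries

### 2.1. Stochastic games

A stochastic game has finitely many players, a finite state set $\Sigma$, finite action sets $A_k$ and payoff functions $s_k(\boldsymbol a,\sigma)$. In each round the players observe the current state and the past, and then choose actions simultaneously, possibly at random. We fix a player $j$ and a function $B(\boldsymbol a,\sigma)\in\mathbb R^2$, whose coordinates are the two quantities to be controlled. We extend $B$ linearly to mixed actions.

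**Assumption 1.** The next state is drawn according to a stochastic matrix $Q=(Q_{\sigma\sigma'})$, independently of the actions.

This assumption is in force throughout. The matrix $Q$ need not be irreducible or aperiodic.

### 2.2. Control error

**Definition 1.** The *error* of a strategy of player $j$ up to round $T$ is the supremum of
$$
\Bigl|\sum_{t=1}^{T'}\mathbb E\bigl[B(\boldsymbol a^{(t)},\sigma^{(t)})\bigr]\Bigr|
$$
over $T'\le T$, initial states and strategies of the other players. Its infimum over the strategies of player $j$ is denoted by $\Delta(T)$.

A strategy is autocratic for both coordinates, in the sense of [6], exactly when its error is bounded in $T$.

We write $\mathbb D$ for the closed unit disc and fix $\beta\ge1$ with $|B|\le\beta$. The symbols $\lesssim$ and $\asymp$ denote inequality and equality up to positive constant factors, for large $T$ or small $\eta$. The constants may depend on the game and, later, on a chosen frame.

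For integers $r\ge0$, put $F_0(r)=2^r$ and $F_{k+1}(r)=F_k^{\circ r}(1)$, where $\circ r$ denotes $r$-fold iteration. Define
$$
\lambda_k(T)=\min\{r:F_k(r)\ge T\}\qquad(k\ge1).
$$
Thus $\lambda_1=\log^*$ and $\lambda_2=\log^{**}$. By convention, $\lambda_0(T)=\log\log T$. For fixed $N$ we have $\lambda_k(T^N)=\lambda_k(T)+O(1)$.

### 2.3. Multichannel games and invariant sets

Take a recurrent class of $Q$ with stationary distribution $q$. Its *multichannel game* is the repeated game in which all states of the class are played in parallel. Player $j$ chooses a tuple $x=(x_\sigma)$ of mixed actions, the others choose a tuple $b=(b_\sigma)$ of action profiles, and the outcome is
$$
\bar B(x,b)=\sum_\sigma q_\sigma B(x_\sigma,b_\sigma,\sigma).
$$
The tuples $x$ form a polytope, and $\bar B$ is affine in $x$.

**Definition 2.** A nonempty compact convex set $K\subset\mathbb R^2$ is *$\eta$-invariant* if for every $z\in K$ there is an $x$ such that
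$$
z+\bar B(x,b)\in K+\eta\mathbb D\qquad\text{for all }b.
$$
Let $R(\eta)\in[0,\infty]$ be the infimum of the $r$ for which $r\mathbb D$ contains such a set.

## 3. Results

### 3.1. Classification

**Theorem 1.** *Under Assumption 1, for every $B$ with values in $\mathbb R^2$, the function $1+\Delta(T)$ has exactly one of the following orders:*

1. $1$;
2. $\lambda_k(T)$, *with an integer* $k\ge1$;
3. $\log\log T$;
4. $\log T$;
5. $T^\alpha$, *with rational* $0<\alpha\le1/2$;
6. $T^\alpha(\log T)^{1-\alpha}$, *with* $\alpha=2^{-k}$ *and an integer* $k\ge2$;
7. $T$.

*One strategy, independent of $T$, has error $\lesssim1+\Delta(T)$ for all $T$. Conversely, every order in the list occurs in a two-player repeated game with rational payoffs and $B=(s_1,s_2)$.*

**Corollary 1.** *In a two-player game satisfying Assumption 1, the same list applies to any finite system of relations $\alpha_1s_1+\alpha_2s_2+\alpha_0=0$.*

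*Proof.* If the left-hand sides span a three-dimensional space of functions, that space contains the constant $1$, and the error is linear. Otherwise their vector takes values in a plane. ∎

Table 1 shows that very slow growth already occurs in small games. The claim in its caption is proved in Section 3.6.

**Table 1.** A repeated game in which the row player has $\Delta(T)\asymp\log^*T$. The entries are $B=(s_1,s_2)$.

| | 1 | 2 | 3 |
|---|---|---|---|
| 1 | $(0,1)$ | $(0,0)$ | $(0,-2)$ |
| 2 | $(-1,1)$ | $(0,1)$ | $(0,-2)$ |
| 3 | $(-1,1)$ | $(-1,1)$ | $(1,-2)$ |
| 4 | $(0,1)$ | $(0,1)$ | $(0,1)$ |
| 5 | $(1/2,-1)$ | $(1/2,-1)$ | $(1/2,-1)$ |

We first reduce Theorem 1 to an estimate of $R(\eta)$. We then measure how much boundary an invariant set needs near each normal direction, and classify the possible amounts.

### 3.2. Reduction to multichannel games

**Theorem 2.** *Under Assumption 1, let $B$ take values in $\mathbb R^2$, and let $R_{\max}$ be the maximum of $R$ over the recurrent classes. There is a constant $C$ such that*
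$$
\Delta(T)\le C\bigl(1+R_{\max}(\eta)+\eta T\bigr)\qquad(\eta>0),\tag{1}
$$
$$
R_{\max}(D/T)\le D\qquad(D>\Delta(T)).\tag{2}
$$
*Consequently $1+\Delta(T)\asymp1+\bar\Delta(T)$, where $\bar\Delta$ is the largest optimal error among the multichannel games.*

*Proof.* (Inequality (2).) Take a strategy with error at most $D$ up to round $T$. Draw the initial state from the stationary distribution $q$ of a recurrent class, and let the others follow a fixed sequence of tuples $b^1,b^2,\dots$.

Let $x^t_\sigma$ be the conditional law of the action of player $j$ in round $t$, given that the state is $\sigma$. It depends only on $b^1,\dots,b^{t-1}$, and the expected outcome of round $t$ is $\bar B(x^t,b^t)$.

Let $K_t\subset D\mathbb D$ be the convex hull of all the resulting $t$-round sums, with $K_0=\{0\}$. Taking convex combinations shows that each $z\in K_t$ admits an $x$ with $z+\bar B(x,b)\in K_{t+1}$ for all $b$. Hence each point of $K=T^{-1}\sum_{t<T}K_t$ can be sent into
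$$
T^{-1}\sum_{t=1}^TK_t=K+T^{-1}K_T .
$$
So $K\subset D\mathbb D$ is $(D/T)$-invariant.

(Inequality (1).) The expected time spent in transient states is finite, so it suffices to treat one recurrent class. Let $K\subset r\mathbb D$ be $\eta$-invariant. Put $K'=K+\eta\mathbb D$ and $M=1/\min_\sigma q_\sigma$, and define
$$
Y_\sigma=\{y:\text{some }x_\sigma\text{ has }y+B(x_\sigma,b_\sigma,\sigma)\in MK'\text{ for all }b_\sigma\}.
$$
These are compact convex subsets of $(Mr+M\eta+\beta)\mathbb D$.

Take $z\in K$ and its tuple $x$, and let $E_\sigma$ be the set of values of $B(x_\sigma,\cdot,\sigma)$. Then $\sum_\sigma q_\sigma E_\sigma\subset K'-z$ and $0\in K'-z$. Lemma 3 in the Appendix gives vectors $w_\sigma$ with
$$
\sum_\sigma q_\sigma w_\sigma=0,\qquad q_\sigma(E_\sigma+w_\sigma)\subset K'-z .
$$
Thus $Mz+w_\sigma\in Y_\sigma$, and averaging gives
$$
MK'\subset\sum_\sigma q_\sigma Y_\sigma+M\eta\mathbb D.\tag{3}
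$$

On the recurrent class, the Poisson equation
$$
U_{\sigma\rho}-(QU)_{\sigma\rho}=\delta_{\sigma\rho}-q_\rho
$$
has a solution, because each column of the right-hand side has $q$-mean zero. Add a constant to make all entries of $U$ at least $1$, and put $Z_\sigma=\sum_\rho U_{\sigma\rho}Y_\rho$.

A point $y\in Z_\sigma$ is the sum of a point of $Y_\sigma$ and a point of $\sum_\rho(U_{\sigma\rho}-\delta_{\sigma\rho})Y_\rho$. Choose $x_\sigma$ for the first summand. By (3) and the Poisson equation,
$$
y+B(x_\sigma,b_\sigma,\sigma)\in\sum_{\sigma'}Q_{\sigma\sigma'}Z_{\sigma'}+M\eta\mathbb D\qquad\text{for all }b_\sigma.
$$

This defines a feedback strategy. The player keeps a point $y\in Z_\sigma$ and plays $x_\sigma$. After seeing $b_\sigma$, she writes the left-hand side as $\sum_{\sigma'}Q_{\sigma\sigma'}y_{\sigma'}+e$, with $y_{\sigma'}\in Z_{\sigma'}$ and $|e|\le M\eta$. She keeps $y_{\sigma'}$ if the next state is $\sigma'$. The expected outcome of a round then differs from the expected increment of $y$ by at most $M\eta$. Summation proves (1).

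Both inequalities also apply to each multichannel game, with the same function $R$. Inserting (2) for one game into (1) for the other gives the last assertion. ∎

From now on we fix one multichannel game. *Blackwell's condition* is
$$
\min_x\max_b\,p\cdot\bar B(x,b)\le0\qquad\text{for all }p\in\mathbb R^2.\tag{4}
$$
If the left-hand side is $\delta>0$ for a unit vector $p$, then $R(\eta)=\infty$ for $\eta<\delta$, as one sees at a point of $K$ maximizing $p$. By (2), $\Delta(T)\asymp T$. We therefore assume (4) in Sections 3.3–3.5.

### 3.3. Local costs

A *frame* is an orthonormal pair $(e_1,e_2)$, of either orientation. In a given frame, put
$$
p(u)=e_1+ue_2,\qquad \ell_{x,b}(u)=p(u)\cdot\bar B(x,b),\qquad L_x=\max_b\ell_{x,b}.
$$
The functions $\ell_{x,b}$ are affine, with slopes in $[-\beta,\beta]$. We call them the *lines* of $x$. For $u\ge0$ and $\theta>0$, put
$$
\chi(u,\theta)=\frac{(u-\theta)^2}{u+\theta}.
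$$
Rounds no longer appear, and $t$ now denotes a real number.

**Definition 3.** For $t\ge2\theta$, we say that $x$ has *cost $c$ up to $t$* at $(\theta,\eta)$ if
$$
L_x(u)\le\eta+c\,\chi(u,\theta)\qquad(0\le u\le t).
$$

This implies $L_x(\theta)\le\eta$. Since $u-\theta\le3\chi(u,\theta)$ for $u\ge2\theta$, it also implies
$$
L_x(u)\le\eta+3\beta\chi(u,\theta)\qquad(u\ge2\theta).\tag{5}
$$

All our lower bounds come from the next lemma.

**Lemma 1.** *Let $K\subset r\mathbb D$ be $\eta$-invariant. There is a nondecreasing function $G$ on $(0,\infty)$, with total increase at most $192r$, that has the following property. For every $0<h\le1/4$ there are $\theta\in[h,2h]$ and $x$ such that, simultaneously for all $t\in[4h,1]$, $x$ has cost $G(2t)-G(h)$ up to $t$ at $(\theta,2\eta)$.*

*Proof.* The function $\phi(u)=\max_{z\in K}p(u)\cdot z$ is convex and $r$-Lipschitz. Its second derivative $\mu$ is a measure of mass at most $2r$.

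Let $\phi$ be differentiable at $\theta$, and apply invariance at a maximizer of $p(\theta)$. This gives an $x$ with $L_x(u)\le2\eta+D(u)$ on $[0,1]$, where
$$
D(u)=\phi(u)-\phi(\theta)-\phi'(\theta)(u-\theta).
$$
Equivalently, $D(u)$ is the integral of $|u-y|\,\mu(dy)$ between $u$ and $\theta$. Put
$$
G(h)=-96\int_{(0,\infty)}\min(1,y/h)\,\mu(dy),\qquad
\bar\mu=\int_{(0,t]}\min(1,y/h)\,\mu(dy).
$$
For $y\le t$ we have $y/(2t)\le\frac12\min(1,y/h)$, so $G(2t)-G(h)\ge48\bar\mu$.

Let $\nu$ be the restriction of $\mu$ to $[h/2,4h]$. Its mass satisfies $\|\nu\|\le2\bar\mu$. The one-dimensional maximal inequality says that the points lying in some interval $I$ with $\nu(I)>\Lambda|I|$ have total length at most $2\|\nu\|/\Lambda$. So there is a point $\theta\in[h,2h]$ of differentiability with $\nu(I)\le4\|\nu\||I|/h$ for all intervals $I\ni\theta$. This choice does not depend on $t$. We distinguish three ranges of $u$.

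- If $0\le u<h/2$, then $D(u)\le2h\bar\mu$ and $\chi(u,\theta)\ge h/6$.
- If $h/2\le u\le4h$, then $D(u)\le8\bar\mu(u-\theta)^2/h$ and $u+\theta\le6h$.
- If $4h<u\le t$, then $D(u)\le(u-\theta)\bar\mu\le3\bar\mu\chi(u,\theta)$.

In each range $D(u)\le48\bar\mu\chi(u,\theta)$. ∎

For upper bounds, we distribute a total cost over scales.

**Definition 4.** Let $f(\eta)\ge1$. A frame has a *budget of size $f$* if there is an $\epsilon\in(0,1/4]$ with the following property. For each small $\eta$ there is a measure $\omega$ on $(0,1]$, of mass $\lesssim f(\eta)$, such that each $\theta\in(\eta,\epsilon]$ admits an $x$ with
$$
L_x(u)\le\eta+\omega\bigl([\theta,2(u+\theta)]\bigr)\chi(u,\theta)\qquad(0\le u\le1).\tag{6}
$$
The *arc* of the budget consists of the directions of $p(\theta)$ for $0<\theta<\epsilon$.

**Lemma 2.** *Suppose that finitely many frames have budgets of size $f$, and that their arcs cover all but finitely many directions. Then $R(2\beta\eta)\lesssim f(\eta)$.*

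*Proof.* In each frame, add an atom of mass $3\beta$ at $\eta$. For $0<\theta\le\eta$, condition (4) gives an $x$ with $L_x(u)\le\beta|u-\theta|$. So (6) now holds for all $0<\theta\le\epsilon$, with $2\beta\eta$ in place of the term $\eta$.

Put $\phi(u)=12\int h^2(u+h)^{-1}\omega(dh)$. Then
$$
\begin{aligned}
\phi(u)-\phi(\theta)-\phi'(\theta)(u-\theta)
&=12\int\frac{h^2(u-\theta)^2}{(u+h)(\theta+h)^2}\,\omega(dh)\\
&\ge\omega\bigl([\theta,2(u+\theta)]\bigr)\chi(u,\theta).
\end{aligned}\tag{7}
$$
Associate two sets with the frame. The first is the convex hull of the points
$$
(\phi(\theta)-\theta\phi'(\theta))e_1+\phi'(\theta)e_2\qquad(0\le\theta\le1).
$$
Its support function at $p(u)$ is $\phi(u)$ for $0\le u\le1$. The second is the segment $[-\beta e_2,\beta e_2]$. Let $K$ be the Minkowski sum of these sets over all the frames, together with $10\beta\mathbb D$. Its radius is $\lesssim f(\eta)$.

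Let $z\in K$ maximize a direction $p(\theta)$ in one of the arcs, and take the corresponding $x$. We claim that, for every vector $p$,
$$
\max_b p\cdot\bar B(x,b)\le\max_{z'\in K}p\cdot(z'-z)+2\beta\eta|p|.\tag{8}
$$
The maximum on the right is a sum of nonnegative contributions, one from each summand of $K$.

For $p=p(u)$ with $0\le u\le1$, the contribution of the hull suffices, by (7). For $-1\le u<0$, the hull contributes at least as much as at $u=0$, by convexity. The segment contributes $2\beta|u|$, while $L_x(u)\le L_x(0)+\beta|u|$. Every other direction makes an angle greater than $1/2$ with $p(\theta)$, so the disc contributes at least $\beta|p|$. This proves (8), which means $z+\bar B(x,b)\in K+2\beta\eta\mathbb D$ for all $b$.

The points $z\in K$ that admit such an $x$ form a closed convex set. It contains maximizers for a dense set of directions, so it equals $K$. ∎

### 3.4. Orders below the logarithm

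For $N\ge2$, let $\Omega_N$ be the set of tuples with
$$
0<y_1\le1/N,\qquad 0<y_{i+1}\le y_i^N .
$$
We say that a statement holds for $1\gg y_1\gg y_2\gg\cdots$ if it holds throughout some $\Omega_N$. Consider the following properties of a frame.

- $\mathsf P_0$: for $1\gg c\gg\theta\gg\eta$, some $x$ has cost $c$ up to $\theta/c$ at $(\theta,\eta)$.
- $\mathsf P_k$, $k\ge1$: for $1\gg c_1\gg t_1\gg\dots\gg c_k\gg t_k\gg\theta\gg\eta$, some $x$ has cost $c_i$ up to $t_i$ at $(\theta,\eta)$ for all $i\le k$.
- $\mathsf P_\infty$: there are $x$ and $t>0$ with $L_x\le0$ on $[0,t]$.

The conditions in $\mathsf P_k$ are semialgebraic, by the Tarski–Seidenberg theorem [20]. By Lemma 4 in the Appendix, if $\mathsf P_k$ fails, then its condition fails *at every point* of some $\Omega_N$. If $\mathsf P_k$ holds, its condition also holds with $\eta=0$, by compactness. We may always enlarge $N$.

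**Proposition 1.** *Fix a frame.*

*(a) If $\mathsf P_k$ holds with $0\le k<\infty$, there is a budget of size $\lambda_k(1/\eta)$. If $\mathsf P_\infty$ holds, there is one of size $1$.*

*(b) If $\mathsf P_0$ fails, then $R(\eta)\gtrsim\log(1/\eta)$. If $\mathsf P_k$ fails with $1\le k<\infty$, then $R(\eta)\gtrsim\lambda_{k-1}(1/\eta)$.*

*(c) If there are $J$ tuples $b$, then $\mathsf P_{J+2}$ implies $\mathsf P_\infty$.*

*Proof.* (a) Under $\mathsf P_\infty$, assume $t\le1/2$. By (5), we may take $\epsilon=t/2$ and one atom of mass $3\beta$ at $t$.

Under $\mathsf P_0$, for small $\theta$ some $x$ has cost $\theta^{1/N}$ up to $\theta^{1-1/N}$. Place mass $h^{1/N}$ at each dyadic number $h=2^{-i}\le1$. Place mass $3\beta$ at each number
$$
2^{-(1-1/N)^{-l}}\ge\eta,\qquad l=0,1,\dots
$$
The interval $[\theta,2\theta]$ contains an atom of the first kind, and $[\theta,\theta^{1-1/N}]$ contains one of the second kind. Thus (6) holds, with total mass $O(\log\log(1/\eta))$.

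Now suppose that $\mathsf P_k$ holds on $\Omega_N$, with $k\ge1$. Given a small $\theta$, let $n_{k+1}$ be the largest integer with $4^{-Nn_{k+1}}\ge\theta$. For $i=k,\dots,1$, let $n_i$ be the largest value of $F_{k+1-i}$ not exceeding $n_{i+1}/N^2$. Put
$$
c_i=4^{-n_i},\qquad t_i=4^{-Nn_i}.
$$
Since $n_1\to\infty$ as $\theta\to0$, the tuple $(c_1,t_1,\dots,c_k,t_k,\theta)$ lies in $\Omega_N$ for small $\theta$. The resulting $x$ satisfies (6) if $\omega$ contains the following atoms:

- mass $3\beta$ at $t_1$, which handles $u>t_1$;
- mass $c_i$ at $t_{i+1}$ for $1\le i<k$, which handles $t_{i+1}<u\le t_i$;
- mass $c_k$ at the dyadic number in $[\theta,2\theta)$, which handles $u\le t_k$.

Let $\omega$ be the sum of all distinct atoms required for $\eta<\theta\le\epsilon$. There are $O(\lambda_k(1/\eta))$ atoms of the first kind.

To count the others, fix $i$ and a value $n_i=n$. The next value of $F_{k+1-i}$ is $F_{k-i}(n)$, so $n_{i+1}<N^2F_{k-i}(n)$. For $i=k$ this leaves at most $N^22^n$ values of $n_{k+1}$, each accounting for $2N$ dyadic numbers. For $i<k$, the number $n_{i+1}$ is itself a value of $F_{k-i}$. Successive values at least double, so there are at most $n+N^2$ choices. These atoms therefore have total mass $\lesssim\sum_n2^n4^{-n}<\infty$.

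(b) Let $K\subset r\mathbb D$ be $\eta$-invariant, and take $G$ from Lemma 1. If $\mathsf P_0$ fails on $\Omega_N$, use $c=1/N$ and $t=2Nh$. We obtain
$$
G(4Nh)-G(h)>1/N\qquad\text{for }(2\eta)^{1/N}\le h\le N^{-N}/2 .
$$
Summing over a geometric progression gives $r\gtrsim\log(1/\eta)$.

Suppose that $\mathsf P_k$ fails on $\Omega_N$, with $k\ge1$ and $N\ge4$. Given reciprocals of integers $t_1,\dots,t_i$, put $c_1=1/N$ and $c_{l+1}=t_l^N$. Call the tuple *admissible* if $t_l\le c_l^N$ for all $l\le i$. Define
$$
H_k(y)=4y^N,\qquad H_i(y)=H_{i+1}^{\circ y^N}\bigl(y^{N^2}\bigr)\quad(i<k).
$$

*Claim.* If $(t_1,\dots,t_i)$ is admissible, $\tau=1/H_i(1/t_i)$ and $2\eta\le\tau^N$, then
$$
G(2t_l)-G(2\tau)>c_l\qquad\text{for some }l\le i.
$$

For $i=k$, apply Lemma 1 with $h=2\tau$. The tuple $(c_1,t_1,\dots,c_k,t_k,\theta,2\eta)$ lies in $\Omega_N$, so one of the costs supplied by the lemma exceeds the corresponding $c_l$.

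To pass from $i+1$ to $i$, put $\tau_0=c_{i+1}^N$ and $1/\tau_{n+1}=H_{i+1}(1/\tau_n)$. After $1/c_{i+1}$ steps this sequence reaches $\tau$. Apply the claim with $t_{i+1}=\tau_n$ at each step. If it ever returns an index $l\le i$, monotonicity of $G$ finishes the argument. Otherwise $G(2\tau_n)-G(2\tau_{n+1})>c_{i+1}$ at every step, and summation gives $G(2t_i)-G(2\tau)>1\ge c_i$. This proves the claim.

Apply the case $i=1$ repeatedly, starting from $t_1=N^{-N}$. It gives
$$
192r\ge n/N\qquad\text{whenever }H_1^{\circ n}(N^N)\le(2\eta)^{-1/N}.\tag{9}
$$
For $k=1$ the function $H_1$ is a polynomial, so $r\gtrsim\log\log(1/\eta)$.

For $k\ge2$, the function $H_{k-1}$ is bounded by a fixed iterate of $F_0$. Using $F_l^{\circ n}(y)\le F_{l+1}(n+y)$, induction shows that $H_{k-1-l}$ is bounded by a fixed iterate of $F_l$ for $0\le l\le k-2$. Hence $H_1^{\circ n}(N^N)\le F_{k-1}(Cn+C)$, and (9) gives $r\gtrsim\lambda_{k-1}(1/\eta)$.

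(c) Let $\eta$ and then $\theta$ tend to zero in $\mathsf P_{J+2}$. We obtain an $x$ with $L_x(u)\le c_iu$ on $[0,t_i]$ for all $i$. In particular, all its lines are nonpositive at $0$.

One of the $J+1$ intervals $(t_{i+1}/2,t_i/2]$ contains no root of an increasing line. An increasing line whose root is at most $t_{i+1}/2$ has slope at most $2c_{i+1}$, as evaluation at $t_{i+1}$ shows. All other lines are nonpositive on $[0,t_i/2]$. Hence $(t_i,c_{i+1})$ belongs to the semialgebraic set
$$
\{(t,c):\text{some }x\text{ has }L_x(u)\le2cu\text{ on }[0,t/2]\}.
$$
This set therefore meets every $\Omega_N$, and by Lemma 4 it contains one. Fixing $t$ and letting $c\to0$ gives $\mathsf P_\infty$. ∎

### 3.5. Orders from the logarithm to the square root

Let $v_b(x)$ be the slope of $\ell_{x,b}$, and call $\eta-\ell_{x,b}(\theta)$ its *gap*. Let $m(\theta,\eta)$ be the least $c\ge1$ for which some $x$ satisfies
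$$
\theta\,v_b(x)^2\le c\,\bigl(\eta-\ell_{x,b}(\theta)\bigr)\qquad\text{for all }b.\tag{10}
$$
The function $m$ is semialgebraic and nonincreasing in $\eta$. By (4),
$$
1\le m(\theta,\eta)\le1+\beta^2\theta/\eta.\tag{11}
$$

For any $c>0$, inequality (10) implies cost $c$ up to $2\theta$, because $v\delta\le\theta v^2/c+c\delta^2/(4\theta)$. Conversely, cost $c'$ up to $2\theta$ implies (10) with $c=4(c'+\beta)$. To see this, use $\chi(u,\theta)\le(u-\theta)^2/\theta$ and evaluate line $b$ at $u=\theta+\theta v_b/(2(c'+\beta))$.

Fix a dyadic $\epsilon\le1/4$, and let $I$ range over the dyadic intervals $[h,2h]\subset(0,\epsilon]$ with $2h>\eta$. An atom of mass $3\beta+\sup_Im$ at the right endpoint of each $I$ gives
$$
\text{a budget of size }\ \sum_I\sup_{\theta\in I}m(\theta,\eta).\tag{12}
$$
In the other direction, apply Lemma 1 to an $(\eta/2)$-invariant set with $t=4h$. It gives $\inf_I m\le4(G(8h)-G(h)+\beta)$, so
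$$
\sum_I\inf_{\theta\in I}m(\theta,\eta)\lesssim R(\eta/2)+\log(1/\eta).\tag{13}
$$

**Proposition 2.** *If $\mathsf P_0$ fails in a frame, then the frame has a budget of size $f$ and $R\gtrsim f$, where $f(\eta)$ is one of*
$$
\log(1/\eta),\qquad \eta^{-\gamma}\ \ (\gamma\in\mathbb Q,\ 0<\gamma\le1),\qquad \eta^{-1/(2^k-1)}\log(1/\eta)\ \ (k\ge2).
$$

*Proof.* (Monomial sectors.) Call a set $\{C^{-1}\eta^\rho\le\theta\le C\eta^\rho\}$ with rational $\rho>0$ a *wall*. At a zero of a nonzero polynomial with positive arguments, the largest term is comparable to another term. So the positive zeros of a nonzero polynomial in $(\theta,\eta)$ lie, near the origin, in finitely many walls.

Since $m$ is semialgebraic, it satisfies a nontrivial polynomial equation in $(\theta,\eta,m)$. Compare two terms in the same way. Near the origin and outside finitely many walls, the two terms contain different powers of $m$. Hence
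$$
C^{-1}\le m(\theta,\eta)\,\theta^{-\gamma_1}\eta^{-\gamma_2}\le C\tag{14}
$$
for one of finitely many rational pairs $(\gamma_1,\gamma_2)$.

Each set defined by (14) is semialgebraic, so near the origin its boundary also lies in finitely many walls. Remove all these walls, and one with $\rho=1$, from $(0,\epsilon]^2$. For small $\epsilon$, the remainder consists of finitely many sectors, each convex in logarithmic coordinates. By connectedness, one estimate (14) holds throughout each sector.

(Summation.) For a given $\eta$, call $I$ *regular* if it meets no wall. Within one sector, the regular intervals contribute a geometric series to the sums in (12) and (13). Its order is a rational power of $\eta$ if $\gamma_1\ne0$, and $\eta^{\gamma_2}\log(1/\eta)$ if $\gamma_1=0$. So the regular parts of both sums have the same order
$$
f(\eta)=\eta^{-\gamma}\log^\kappa(1/\eta),\qquad\gamma\in\mathbb Q,\quad\kappa\in\{0,1\}.
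$$

Only boundedly many intervals are irregular. A wall meets a fixed dyadic interval only for $\eta$ in a range of bounded ratio. Hence each irregular interval is regular at $\eta/2^i$ for some bounded $i$. Since $m$ is nonincreasing in $\eta$, that interval contributes $\lesssim f(\eta/2^i)\asymp f(\eta)$. Both full sums therefore have order $f$.

By Proposition 1(b), the logarithm in (13) can be absorbed, so $R\gtrsim f$. By (11), $\log(1/\eta)\lesssim f\lesssim1/\eta$.

(Logarithmic factors.) It remains to consider $\kappa=1$ and $0<\gamma<1$. Then $m\asymp\eta^{-\gamma}$ on some sector. Represent $x$ by weights on the pure tuples, and extend the lines linearly to arbitrary weight vectors $\xi$. Put
$$
\mathcal C_\theta(\tau)=\{\xi\ge0:\ v_b(\xi)^2\le\tau-\ell_{\xi,b}(\theta)\text{ for all }b\},\qquad
\Phi_\theta(\tau)=\sup_{\mathcal C_\theta(\tau)}\sum_i\xi_i .
$$
The substitution $\xi=\theta x/c$ shows that, for $c\ge1$,
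$$
m(\theta,\eta)\le c\iff\Phi_\theta(\theta\eta/c)\ge\theta/c .
$$
As $\Phi_\theta$ is nondecreasing, it follows that $\Phi_\theta(\theta\eta^{1+\gamma})\asymp\theta\eta^\gamma$ on the sector.

Let $(\theta_n,\eta_n)\to0$ along a curve $\theta=\eta^\rho$, with $\rho$ strictly between the exponents bounding the sector. For each fixed $\tau\in(0,1]$, the point $(\theta_n,\tau^{1/(1+\gamma)}\eta_n)$ eventually lies in the sector. Thus the sets $\mathcal C_{\theta_n}(\tau\theta_n\eta_n^{1+\gamma})$ and the linear forms $\sum_i\xi_i/(\theta_n\eta_n^\gamma)$ satisfy the hypotheses of Lemma 5, with $\alpha=\gamma/(1+\gamma)$. Therefore $\alpha=2^{-k}$, that is, $\gamma=1/(2^k-1)$. Since $\gamma<1$, we have $k\ge2$. ∎

*Proof of Theorem 1, except for the converse.* Every frame has a budget of some size $f$ with $1+R\gtrsim f$. Indeed, if $\mathsf P_\infty$ holds, take $f=1$. Otherwise Proposition 1(c) gives a least $k$ for which $\mathsf P_k$ fails. For $k\ge1$, parts (a) and (b) give $f=\lambda_{k-1}(1/\eta)$. For $k=0$, use Proposition 2.

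The arcs of the frames $(e_1,\pm e_2)$, together with $e_1$, form a neighborhood of $e_1$. Finitely many such neighborhoods cover the circle. Let $f$ be the largest of their budget sizes. Lemma 2 gives $1+R\asymp f$. Taking the largest $f$ over the recurrent classes gives $1+R_{\max}\asymp f$.

If $f$ is at most logarithmic, put $g(T)=f(1/T)$. If $f=\eta^{-\gamma}\log^\kappa(1/\eta)$ with $\gamma>0$, put
$$
g(T)=T^\alpha(\log T)^{\kappa(1-\alpha)},\qquad\alpha=\frac{\gamma}{1+\gamma}.
$$
In both cases $f(g(T)/T)\asymp g(T)$. Inequality (1) with $\eta=g(T)/T$ gives $D:=1+\Delta(T)\le Cg(T)$. Inequality (2) then gives
$$
2D\ge1+R_{\max}(D/T)\ge1+R_{\max}(Cg(T)/T)\gtrsim g(T).
$$
This proves the classification.

If $\Delta$ is bounded, a pointwise limit of nearly optimal behavior strategies has bounded error. Otherwise, play in epochs of lengths $T_i=\max\{T:\Delta(T)<2^i\beta\}$, $i\ge1$, using in epoch $i$ a strategy with error below $2^i\beta$. If round $T$ lies in epoch $i\ge2$, then $T>T_{i-1}$, so the total error is at most $2^{i+1}\beta\le4\Delta(T)$. ∎

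If $B$ takes values in a line through the origin and (4) holds, every frame satisfies $\mathsf P_\infty$. So only the orders $1$ and $T$ occur for one relation.

### 3.6. Games realizing every order

Constant payoffs give the orders $1$ and $T$. For the others, we specify a *system*: a polytope of variables and a list of lines whose coefficients are affine in these variables. The vertices are actions of player 1, the lines are actions of player 2, and a line $s_1+s_2u$ stands for the payoff pair $(s_1,s_2)$. We work in the standard frame. Each system below has $L_x(0)\ge0$ for all $x$.

We complete a system by adding two actions of player 1, with constant payoffs $(0,1)$ and $(\epsilon',-1)$. Here $\epsilon'>0$ is rational and smaller than the $\epsilon$ of the system's budget. We check that both bounds carry over to the completed game.

For upper bounds, every direction outside $\{p(\theta):0\le\theta\le\epsilon'\}$ has negative inner product with one of the two new payoffs. Its frames therefore satisfy $\mathsf P_\infty$, as does $(e_1,-e_2)$. Together with the system's budget, this gives (4) and the cover required in Lemma 2.

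For lower bounds, suppose that a mixed action of the completed game has cost $c$ up to $t\le\epsilon'$ at $(\theta,\eta)$, with $\eta\le\theta/2$. Let it put weight $\pi$ on a point $x$ of the system. The two new lines are nonnegative on $[0,t]$ and at least $\theta$ at $\theta$, while $L_x(\theta)\ge-\beta\theta$. Hence $\pi\ge1/(2\beta+2)$, and $x$ has cost $c/\pi$ up to $t$ at $(\theta,\eta/\pi)$. So failure of $\mathsf P_k$ carries over, and lower bounds on $m$ carry over up to constant factors in $m$ and $\eta$.

Unless stated otherwise, all variables range over $[0,1]$.

**Logarithm and inverse Ackermann hierarchy.** For $k\ge0$, take $1=y_0\ge y_1\ge\dots\ge y_{k+1}\ge0$ and the lines
$$
y_{i-1}u-y_i\quad(1\le i\le k+1),\qquad y_{k+1}-2u .
$$
For $k=0$, the choice $y_1=3\theta/2$ gives $m\lesssim1$. Cost $c$ requires $\theta-\eta\le y_1\le\eta+c\theta$, so $\mathsf P_0$ fails. The order is $\log T$.

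For $k\ge1$, we verify $\mathsf P_k$ with $y_i=c_i/3$ for $1\le i\le k$ and $y_{k+1}=2\theta y_k$. On $[0,t_i]$, the first $i$ lines are nonpositive. The other increasing lines are nonpositive on $[0,2\theta]$ and have slope at most $c_i/3$. The last line is positive only for $u<\theta y_k$, where it is at most $2\theta c_k/3\le c_k\chi(u,\theta)$.

Suppose that $\mathsf P_{k+1}$ held, and take $\eta=0$. Evaluation at $t_i$ gives $y_i\ge(y_{i-1}-c_i)t_i$, so $y_i\ge c_it_i$ by induction. Then $y_{k+1}>2\theta$, and the last line is positive at $\theta$, a contradiction. The order is $\lambda_k(T)$.

In this family we may take $\epsilon'=1/2$. Indeed, for $0<\theta\le1/2$, the choice $y_1=\dots=y_{k+1}=3\theta/2$ makes every line negative at $\theta$, so the frames in that direction satisfy $\mathsf P_\infty$. Table 1 is the case $k=1$.

**Double logarithm.** Take the lines
$$
u-y_1,\qquad y_1u-y_2,\qquad y_2-(y_1+y_3)u,\qquad y_3-u .
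$$
Choose $y_1=\theta^{3/4}$, $y_3=\theta^{5/4}$ and $y_2=\theta(y_1+y_3/2)$. The first line is nonpositive up to $\theta^{3/4}$. The middle lines have slopes $O(\theta^{3/4})$ and gaps at least $\theta^{9/4}/2$. The last line is $O(\theta^{1/4})\chi(u,\theta)$ wherever it is positive. The cost is thus $O(\theta^{1/4})$ up to $\theta^{3/4}$, which gives $\mathsf P_0$.

Under $\mathsf P_1$ with $\eta=0$, we would have $y_1\ge t_1/2$ and $y_3\le\theta$. The gaps of the middle lines would sum to at most $\theta^2$. Then (10) would give $t_1^2\lesssim\theta$, which is false. The order is $\log\log T$.

**Rational powers.** The lines $\pm(u-w)$ give $m\asymp1+\theta/\eta$, hence the order $\sqrt T$.

For rational $0<\gamma<1$, write $\gamma=1-(l+1)/n$ with integers $l\ge0$ and $n>l+1$. Put $y'_0=1$ and $y'_n=y_l$, and take
$$
\pm(u-w)-y_0,\qquad y_{i-1}u-y_i\ \ (1\le i\le l),\qquad y'_i-y'_{i-1}u\ \ (1\le i\le n).
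$$
Here $y_0$ is a variable. Nonnegativity of the gaps forces $y_0+\eta\lesssim(\theta^n+\eta)/\theta^l$, and the first pair requires $c\ge\theta/(y_0+\eta)$ in (10). Conversely, choose
$$
w=\theta,\quad y'_i=(\theta/2)^i\ (i<n),\quad y_i=(2\theta)^iy_0,\quad
y_0=\min\Bigl\{1,\frac{(\theta/2)^n+\eta}{(2\theta)^l}\Bigr\}.
$$
All lines other than the first pair then satisfy (10) with $c=2$. Therefore
$$
m\asymp1+\frac{\theta^{l+1}}{\theta^n+\eta}.
$$
The sums in (12) and (13) are dominated by $\theta\asymp\eta^{1/n}$ and have order $\eta^{-\gamma}$. The error has order $T^{\gamma/(1+\gamma)}$, which gives every rational exponent in $(0,1/2)$.

**Powers with a logarithmic factor.** Let $k\ge2$, $\gamma=1/(2^k-1)$ and $y_0=1$. Take the lines
$$
\pm(y_{i-1}u-w_i)-y_iu\qquad(1\le i<k),
$$
$$
y_{k-1}-y''-y'u,\qquad\pm(y'u-w_k)-\zeta,\qquad y''u-\zeta,\qquad\zeta u .
$$

Suppose that (10) holds with $c\ge1$ and $\theta\ge\eta^{1/4}$. Reading the second row from right to left gives
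$$
\zeta\le\eta/\theta,\qquad y''\le2\sqrt\eta,\qquad\theta y'\le\sqrt{2c\eta},\qquad y_{k-1}\lesssim\sqrt{c\eta}.
$$
The first row gives $y_{i-1}^2\le2c(y_i+\eta/\theta)$. By induction, $y_{k-i}\lesssim c(\eta/c)^{2^{-i}}$. Taking $i=k$ yields $c\gtrsim\eta^{-\gamma}$.

Conversely, let $\eta/2\le\theta\le1/4$ and $c=\eta^{-\gamma}$. Choose
$$
y_i=\tfrac13c^{1-2^i},\quad w_i=\theta y_{i-1}\quad(1\le i<k),\qquad\zeta=\frac{\eta}{2\theta},\qquad w_k=\theta y'.
$$
Then $y_{k-1}=\sqrt{c\eta}/3$. The first row and the line $\zeta u$ satisfy (10) with constant $12c$. For the remaining lines there are two cases.

- If $\theta\ge2y_{k-1}$, take $y'=2y_{k-1}/\theta$ and $y''=0$. Then $\theta y'^2/\zeta\le c$, and the line $y_{k-1}-y'u$ has gap at least $\theta y'/2$.
- If $\theta<2y_{k-1}$, take $y'=0$ and $y''=y_{k-1}$. Since $c\le\eta^{-1/3}$, we have $4\theta^2y''\le16y_{k-1}^3\le\eta$. Thus $y''u-\zeta$ has gap at least $\theta y''$.

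In both cases all lines satisfy (10) with constant $12c$. Hence $m\lesssim\eta^{-\gamma}$ throughout, and $m\asymp\eta^{-\gamma}$ for $\theta\ge\eta^{1/4}$. The sums have order $\eta^{-\gamma}\log(1/\eta)$, so the error has order $T^{2^{-k}}(\log T)^{1-2^{-k}}$. This completes the proof of Theorem 1. ∎

## 4. Concluding remarks

We have found every order of growth that the optimal error can have when one player controls two relations in an exogenous environment. Three remarks concern the scope of this result.

First, the intermediate orders require equality in (4) for some direction, since strict inequality gives $\mathsf P_\infty$. Symmetry can force such an equality. In a symmetric three-player game with $B=(s_1-s_2,s_1-s_3)$, players 2 and 3 can make $s_2-s_3$ vanish by choosing the same action. Thus (4) is never strict in all directions for this fairness problem.

Second, the error is the norm of an expectation, as in [2,6]. Our results do not classify the fluctuations of the realized sum.

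Third, both restrictions are used in the proof. Independence of transitions from actions provides the fixed weights $q$ in Theorem 2. The restriction to two relations enters through Helly's theorem and through the description of directions by one parameter. We do not treat three or more relations, or action-dependent transitions.

## Appendix A. Lemmas

**Lemma 3.** *Let $K\subset\mathbb R^2$ be convex with $0\in K$. Let $E_1,\dots,E_l$ be nonempty finite sets with $E_1+\dots+E_l\subset K$. Then there are vectors $w_i$ with $\sum_iw_i=0$ and $E_i+w_i\subset K$ for all $i$.*

*Proof.* The case $l=1$ is trivial. For $l=2$, we need a common point of the convex sets $K-e$, $e\in E_1$, and $e'-K$, $e'\in E_2$. By Helly's theorem it suffices to consider three of them. One of the two families contributes at most one set. The point $e'$ lies in $e'-K$ and in every set of the first family. The point $-e$ lies in $K-e$ and in every set of the second family. So any three sets meet.

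For $l>2$, apply this case to $E_1$ and $E_2+\dots+E_l$, and continue by induction. ∎

**Lemma 4.** *A semialgebraic set contains $\Omega_N$ for all large $N$, or is disjoint from $\Omega_N$ for all large $N$.*

*Proof.* It suffices to show that a nonzero polynomial, of degree $d$, has constant sign on $\Omega_N$ for large $N$. Select its monomial with the least power of the last variable, breaking ties by the preceding variable, and so on. The ratio of any other monomial to this one is at most $y_1$, or at most $y_ly_{l-1}^{-d}$ for some $l\ge2$. For $N>d$, both bounds are at most $1/N$ on $\Omega_N$. So the selected term determines the sign when $N$ is large. ∎

The upper estimate in the next proof follows the pattern of error bounds for quadratic systems [19]. We use Hoffman's theorem [21]: the distance to the nonempty solution set of a fixed finite linear system is at most a constant times the largest violation.

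**Lemma 5.** *For each $n$, let $\mathcal C_n(\tau)\subset\mathbb R^d$ be defined by a fixed number of inequalities*
$$
v_i(\xi)^2\le g_i(\xi)+e_i\tau,
$$
*where the linear forms $v_i,g_i$ and the numbers $e_i\ge0$ may depend on $n$. Let $\mathcal C_n(1)$ be compact with nonempty interior, and let $f_n$ be a linear form that is nonnegative on it. Suppose that there are $0<\alpha<1$ and $C$ such that, for each $\tau\in(0,1]$ and all large $n$,*
$$
C^{-1}\tau^\alpha\le\max_{\mathcal C_n(\tau)}f_n\le C\tau^\alpha .
$$
*Then $\alpha=2^{-k}$ for an integer $k\ge1$.*

*Proof.* (Passage to one system.) The set $\mathcal C_n(1)$ contains $0$. By John's ellipsoid theorem, after a linear change of coordinates it contains a unit ball and lies within distance $2d$ of $0$. Discard identically zero constraints, and scale each polynomial $v_i^2-g_i-e_i$ so that its largest coefficient has modulus $1$. Along a subsequence, the constraints, the unit balls and the forms $f_n$ converge. Denote the limit system by $\mathcal C(\tau)$ and the limit form by $f$.

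At $\tau=1$, the limit polynomials are nonzero and are nonpositive on a ball. So there is a strictly feasible point $\xi^*$, and $\tau\xi^*$ is strictly feasible for $\mathcal C(\tau)$. Strictly feasible points are dense in $\mathcal C(\tau)$, and each lies in $\mathcal C_n(\tau)$ for large $n$. Conversely, limits of points of $\mathcal C_n(\tau)$ lie in $\mathcal C(\tau)$. Hence $f\ge0$ on $\mathcal C(\tau)$ and $\max_{\mathcal C(\tau)}f\asymp\tau^\alpha$.

Starting with $W_0=\mathbb R^d$, define for the limit system
$$
\Gamma_h=\{\xi\in W_h:g_i(\xi)\ge0\text{ for all }i\},\qquad V_h=\operatorname{span}\Gamma_h,
$$
$$
I_h=\{i:g_i=0\text{ on }V_h\},\qquad W_{h+1}=\{\xi\in V_h:v_i(\xi)=0\text{ for }i\in I_h\}.
$$

(Upper estimate.) Suppose that every $\xi\in\mathcal C(\tau)$ is within $O(\tau^{2^{-h}})$ of $W_h$, which is trivial for $h=0$. Since $g_i(\xi)\ge-e_i\tau$, Hoffman's theorem puts $\xi$ within $O(\tau^{2^{-h}})$ of $\Gamma_h$. For $i\in I_h$ we get $g_i(\xi)=O(\tau^{2^{-h}})$, and so $v_i(\xi)=O(\tau^{2^{-h-1}})$. This proves the supposition for $h+1$. It also shows that
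$$
f=0\text{ on }V_h\quad\Longrightarrow\quad\alpha\ge2^{-h}.\tag{15}
$$

(Lower estimate.) Suppose that $f$ does not vanish on $V_h$. Choose $\xi_l$ in the relative interior of $\Gamma_l$ for $l\le h$, with $f(\xi_h)\ne0$. For $0<\delta\le1$, put
$$
\xi=\tau\xi^*+\delta\sum_{l=0}^h\tau^{2^{-l-1}}\xi_l .
$$
Fix a constraint $i$. Let $l\le h$ be the least index with $i\in I_l$, or let $l=h+1$ if there is none. Then $g_i(\xi_{l'})$ is positive for $l'<l$ and zero for $l'\ge l$. Also $v_i(\xi_{l'})=0$ for $l'>l$, and $g_i(\xi^*)+e_i>0$. Therefore, as $\tau\to0$,
$$
g_i(\xi)+e_i\tau\gtrsim\delta\tau^{2^{-l}},\qquad
v_i(\xi)^2=O(\delta^2\tau^{2^{-l}})+o(\tau^{2^{-l}}).
$$
So $\xi$ is feasible for a small fixed $\delta$ and all small $\tau$. Since $f(\xi)=|f(\xi)|\asymp\tau^{2^{-h-1}}$,
$$
f\ne0\text{ on }V_h\quad\Longrightarrow\quad\alpha\le2^{-h-1}.\tag{16}
$$

As $\alpha>0$, (16) shows that $f$ vanishes on some $V_k$. Take the least such $k$. As $\alpha<1$, (15) gives $k\ge1$. Applying (15) to $k$ and (16) to $k-1$ yields $\alpha=2^{-k}$. ∎
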